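# The Monotone 2-Matching Polytope on a Complete Graph: Descriptions with Few Additional Variables

Claude

*Autonomous unpublished manuscript*

Abstract: *M. Grötschel [6] determined the facets of the convex hull of the 2-matchings in the complete graph on $n\ge4$ nodes. There are $N=n^{n/2+o(n)}$ of them, and a description in the edge variables needs them all. We show that every linear description with $k$ additional variables still has at least $N\,n^{-100\sqrt{kn}}$ inequalities, which is $N^{1-o(1)}$ for $k=o(n)$. If each additional variable depends only on the edges at one node, and $k\le n^3$, the least possible number of inequalities is $(n^3/(n^2+k))^{n/2}$ up to a factor $2^{O(n)}$.*

## 1. Introduction and Notation

Once the convex hull of the solutions of a combinatorial problem has been described by linear inequalities, one wants to know how short the description can be made. In the original variables the answer is a list of the facets (see [3], [6]). Such a list leaves open whether a few new variables would make most of the inequalities unnecessary (see [2], [8]).

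In this note we take up this question for the 2-matchings of a complete graph. We strengthen the non-redundancy theorem of Grötschel [6] to a lower bound for descriptions with $k$ arbitrary additional variables. The bound equals the size of his system for $k=0$, and its logarithm is asymptotically exact for $k=o(n)$. For additional variables that each depend on the edges at a single node we find the whole trade-off for $k\le n^3$, up to a factor $2^{O(n)}$.

Let $K_n=[V,E]$ be the complete graph on $n\ge4$ nodes. We write $uv$ for the edge $\{u,v\}$. An edge set is a *2-matching* if it meets every node at most twice, and a *2-factor* if it meets every node exactly twice. A *chain* $[v_1,\dots,v_j]$ is the edge set of a path, and a *tour* is the edge set of a hamiltonian cycle. For $W\subset V$, the sets $\omega(W)$ and $E(W)$ consist of the edges with exactly one end and with both ends in $W$, respectively. The incidence vector of $F\subset E$ is $x^F$, and $f(F):=\sum_{e\in F}f(e)$ for $f\in\mathbb R^E$. Logarithms are natural.

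A *description* of a polytope $P\subset\mathbb R^E$ with $k$ *additional variables* and $r$ *inequalities* is a representation
$$P=\{x \mid \text{there is } y\in\mathbb R^k \text{ with } (x,y)\in\mathcal A \text{ and } G_i(x,y)\ge0,\ i=1,\dots,r\},$$
where the $G_i$ are affine functions and $\mathcal A$ is an affine subspace. Thus equations are not counted. A point $(x,y)$ satisfying these conditions is *feasible*.

## 2. The monotone 2-matching polytope and its facets

Let $\tilde Q^n_{2M}$ be the convex hull of the incidence vectors of the 2-matchings in $K_n$. This polytope has full dimension. Edmonds found a complete system of inequalities for it, and Grötschel reduced that system to the facets.

**Theorem 1** [5], [6]

*The following system describes $\tilde Q^n_{2M}$ completely and without redundancy:*
$$0\le x_e\le1\quad(e\in E),\qquad x(\omega(v))\le2\quad(v\in V),\tag{1}$$
$$x(E(W))+x(Z)\le|W|+\frac{|Z|-1}{2}.\tag{2}$$
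*In (2), $W\subset V$, the set $Z\subset\omega(W)$ consists of an odd number of pairwise disjoint edges, and $|W|\ge4$ if $|Z|=1$.* □

We denote the number of these inequalities by $N$, and we put $\Phi:=n!/\lfloor n/2\rfloor!$.

**Lemma 2**

*We have $N\le2e^{2\sqrt n}\Phi\le n^{n/2+3\sqrt n}$, and $N\ge\Phi$ for $n\ge6$. Hence $\log N=\frac n2\log n+O(n)$.*

*Proof.* There are $n^2\le e^{2\sqrt n}$ inequalities (1). Put $j=n-2z$. The number of pairs $(W,Z)$ in which $Z\subset\omega(W)$ consists of $z$ disjoint edges is
$$\frac{n!\,2^j}{z!\,j!}\le\Phi\,\frac{(2\sqrt n)^j}{j!}.$$
Summation over $j$ gives the first upper bound, and $\Phi\le n^{(n+1)/2}$ gives the second. For the largest odd $z\le n/2$ we have $j\le3$, so there are at least $\Phi$ pairs. □

Cook and Pulleyblank [3] extended Theorem 1 to simple $b$-matchings in arbitrary graphs, again in the edge variables. For descriptions with additional variables we know of two earlier lower bounds.

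- Counting faces of the lifted polyhedron gives $r\ge N^{1/(k+1)}$ (compare [2, Lemma 5]). This loses a square root already for $k=1$.
- Rothvoss [8] proved that the perfect matching polytope of a complete graph of even order needs exponentially many inequalities, whatever the number of variables. Such a polytope on about $n/2$ nodes is isomorphic to a face of $\tilde Q^n_{2M}$, so $r\ge2^{\Omega(n)}$.

For $k\ge\log n$ neither bound exceeds $2^{O(n)}$.

We now collect some tools. The edges of $Z$ in (2) are called *teeth*. Let $s(x)$ be twice the slack of (2). Define $\kappa\in\mathbb R^E$ to be $-1$ on $Z$, $+1$ on $\omega(W)-Z$, and $0$ elsewhere. The *faults* of a 2-factor $M$ are the teeth it misses and the edges of $\omega(W)-Z$ it contains. The degree equations give
$$s(x^M)=\kappa(M)+|Z|-1=(\text{number of faults of }M)-1.\tag{3}$$

**Lemma 3**

*Let a description of a polytope $P\subset\tilde Q^n_{2M}$ be given, and let a constraint (2) be tight at some point of $P$. Then $s=\sum_i\mu_iG_i$ on $\mathcal A$ for suitable $\mu_i\ge0$. Each $G_i$ with $\mu_i>0$ vanishes at all feasible points with $s(x)=0$.*

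*Proof.* By the affine form of Farkas' lemma [9, Corollary 7.1h], $s=\mu_0+\sum_i\mu_iG_i$ on $\mathcal A$ with nonnegative multipliers. Evaluate this at a feasible point with $s(x)=0$. □

A function $f$ on the two-element subsets of a set $R$, $|R|\ge3$, is *additive on $R$* if $f(ab)=\pi(a)+\pi(b)$ for some $\pi:R\to\mathbb R$. The *potential* $\pi$ is then unique.

**Lemma 4**

*Each of the following conditions implies that $f$ is additive on $R$:*

*(i) for some $v\in R$, the number $f(av)+f(bv)-f(ab)$ is the same for all distinct $a,b\in R-v$;*

*(ii) $f(ab)+f(cd)=f(ac)+f(bd)$ for all distinct $a,b,c,d\in R$.*

*Proof.* In case (i) let $\pi(v)$ be half the common value and put $\pi(a):=f(av)-\pi(v)$. Under (ii) the number in (i) does not change when one of $a,b$ is replaced, so (i) holds. □

## 3. Local additional variables

We call a description of $\tilde Q^n_{2M}$ *local* if there are nodes $v_j$ and real functions $\varphi_j$, $j=1,\dots,k$, with the following property: for every 2-matching $M$, the point $(x^M,y^M)$ given by
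$$y^M_j:=\varphi_j(M\cap\omega(v_j))$$
is feasible. We first show that enough local variables do shorten the system of Theorem 1. The new variables stand for products of edge variables, as in the method of Sherali and Adams [10].

**Proposition 5**

*For every integer $m$ with $1\le m\le n$, the polytope $\tilde Q^n_{2M}$ has a local description with at most $n^3/(2m)$ additional variables and at most $3^nm^{n/2}+n^3$ inequalities.*

*Proof.* Partition $V$ into classes $V_1,\dots,V_m$ of size at most $\lceil n/m\rceil$. Take a variable $y_{v,ab}$ for each node $v$ and each pair $ab$ of other nodes lying in a common class. There are at most $n^3/(2m)$ of these. If $S$ is a subset of a class and $v\notin S$, put
$$\eta(v,S):=\sum_{a\in S}x_{va}-\sum_{ab\subset S}y_{v,ab}.$$
The description consists of (1), of the inequalities $y_{v,ab}\ge0$ and $\sum_by_{v,ab}\le x_{va}$, and of
$$x(E(W))+\sum_{v\in U}\eta(v,V_{j(v)}-W)\le|W|+\frac{|U|-1}2\tag{4}$$
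for all $U\subset W\subset V$ with $|U|$ odd and $|U|\le n/2$, and all maps $j:U\to\{1,\dots,m\}$. There are at most $3^nm^{n/2}$ inequalities (4) and at most $n^3$ others.

a) Let $x=x^M$ for a 2-matching $M$, and put $y_{v,ab}:=x_{va}x_{vb}$. Only (4) needs checking. Here $\eta(v,S)$ is $1$ if $M$ joins $v$ to $S$, and $0$ otherwise. The sum $\Sigma$ over $U$ in (4) therefore satisfies $2x(E(W))+\Sigma\le2|W|$ and $\Sigma\le|U|$. Adding, halving and rounding down gives (4).

b) Let $(x,y)$ be feasible and $a\in S$. Every pair in $S$ contains a node other than $a$, so
$$\sum_{bc\subset S}y_{v,bc}\le\sum_{b\in S-a}x_{vb}.$$
Hence $\eta(v,S)\ge x_{va}$. Given a constraint (2), let $U$ consist of the ends of the teeth in $W$, and let $V_{j(v)}$ contain the other end of the tooth at $v$. Then (4) implies (2). By Theorem 1, $x\in\tilde Q^n_{2M}$. □

No other choice of local variables does essentially better.

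**Proposition 6**

*Let $z$ be odd with $5\le z\le n/2$. Every local description of $\tilde Q^n_{2M}$ with $k$ additional variables and $r$ inequalities satisfies*
$$r\ge\frac12\left(\frac{z^3}{40(n^2+k)}\right)^z.$$

*Proof.*

1) Since the polytope has full dimension, every nontrivial equation of $\mathcal A$ involves some $y_j$ and can be used to eliminate it. The description stays local. So we may assume that there are no equations.

Fix a set $V'$ of $2z$ nodes. We consider only 2-factors of the complete graph on $V'$. For an affine function $G$ and such a 2-factor $M$ we can write
$$G(x^M,y^M)=\sum_{v\in V'}g_v(\text{the pair of neighbours of $v$ in $M$}).$$
To do so, divide each term in $x_e$ equally between the ends of $e$, give the term in $y_j$ to $v_j$, and divide the constant equally among the nodes. Terms with $v_j\notin V'$ count as constants.

The function $g_v$ depends linearly on $G$. It lies in the space $\mathcal F_v$ spanned by the additive functions on $V'-v$ and the $\varphi_j$ with $v_j=v$. Note that
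$$\sum_{v\in V'}\dim\mathcal F_v\le K:=n^2+k.$$

2) Split $V'$ into two *sides* $W$ and $V'-W$ of size $z$, and let $Z$ be a perfect matching between them. Let $v'$ be the partner of $v$ in $Z$, and let $S_v$ be the set of the other $z-1$ nodes on the side of $v$. The following 2-factors are tight for (2).

(I) The set $Z$, one further edge $vo$ between the sides, and perfect matchings of $S_v$ and $S_o$.

(II) The set $Z-uu'$, two edges $ua,ub$ with $a,b\in S_u$, a perfect matching of $S_u-\{a,b\}$, and edges chosen in the same way on the side of $u'$.

Suppose that $G$ vanishes on all of them. For $a,b$ on the same side put $F(ab):=g_a(a'b)+g_b(b'a)$. Varying one perfect matching in (I) shows that $F$ satisfies Lemma 4(ii) on each side. So $F(ab)=\psi(a)+\psi(b)$ for some $\psi$.

Now vary $a,b$ in (II), keeping the edges on the side of $u'$ fixed. It follows that
$$g_u(ab)+g_a(a'u)+g_b(b'u)-\psi(a)-\psi(b)$$
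does not depend on $a,b$. Since $g_a(a'u)=\psi(a)+\psi(u)-g_u(u'a)$, neither does $g_u(ab)-g_u(u'a)-g_u(u'b)$. By Lemma 4(i),
$$g_u\text{ is additive on }S_u\cup\{u'\}\quad\text{for every }u\in V'.\tag{5}$$

3) Let $f_u$ be the potential in (5). Extend it to the remaining nodes $o\ne u$ of $V'$ by $f_u(o):=g_u(u'o)-f_u(u')$, and put $f(ab):=f_a(b)+f_b(a)$. Then $f(M)=G(x^M,y^M)=0$ for all $M$ of type (I) or (II).

Within a side we have $f(ab)=F(ab)-f_a(a')-f_b(b')$. Thus $f$ is additive on each side, say with potential $\pi$. The function $\bar f(ab):=f(ab)-\pi(a)-\pi(b)$ vanishes within the sides and has the same total on all 2-factors (I) and (II). These totals are $\bar f(Z)+\bar f(vo)$ and $\bar f(Z)-\bar f(uu')$. Hence there is a number $c$ with
$$f(ab)=c\,\kappa(ab)+\pi(a)+\pi(b)\qquad(a,b\in V').\tag{6}$$

The number $c$ depends linearly on $G$, and $c=1$ for $G=s$. By Lemma 3 we can therefore *assign* to $(W,Z)$ an inequality $G_i$ that vanishes on (I) and (II) and has $c>0$. Observe also that $f_u$ is determined on $S_u$ by $g_u$ and $W$. So $\pi$ depends on $G$ and $W$, but not on $Z$.

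4) Let $v,o$ lie on different sides, with $o\ne v'$. Call $(v,o)$ *critical* for $(W,Z)$ if some function in $\mathcal F_v$ is additive on $S_v\cup\{v'\}$ and on $S_v\cup\{o\}$, but not on their union.

Suppose that the same inequality is assigned to $(W,Z)$ and to $(W,Z^*)$, and let $vo\in Z^*-Z$. We claim that $(v,o)$ or $(o,v)$ is critical for $(W,Z)$. Assume not, and mark the objects belonging to $Z^*$ with a star. By (5), applied to both matchings, $g_v$ is then additive on $S_v\cup\{v',o\}$. This gives $f_v(o)=f_v^*(o)$, and in the same way $f_o(v)=f_o^*(v)$. So $f(vo)=f^*(vo)$, and (6) yields $c=-c^*$. This is impossible, since both numbers are positive.

5) Fix $v$. Choose $(W,Z)$ uniformly at random, and then choose $o\ne v'$ uniformly on the side opposite to $v$. Given the set $R:=S_v\cup\{v',o\}$, the pair $v'o$ is uniform among the $\binom{z+1}2$ pairs in $R$.

If $(v,o)$ is critical, the two potentials in the definition agree on $S_v$. Subtracting the additive function they define shows that the indicator function of the pair $v'o$ lies in the restriction of $\mathcal F_v$ to the pairs in $R$. At most $\dim\mathcal F_v$ pairs have this property. The expected total number of critical pairs is therefore at most
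$$(z-1)K\Big/\binom{z+1}2\le 2K/z.$$

By Markov's inequality there is a set $W$ for which at least $z!/2$ matchings $Z$ have at most $4K/z$ critical pairs. By 4), an inequality assigned to one of these is assigned, for this $W$, to at most
$$\binom{z+\lfloor4K/z\rfloor}{z}\le\left(\frac{5eK}{z^2}\right)^z$$
matchings. The assertion follows from $z!\ge(z/e)^z$ and $5e^2<40$. □

## 4. Arbitrary additional variables

We now drop the assumption of locality. The plan is to find a large family of constraints (2) near which the additional variables behave like one and the same linear function of $x$, as far as the relevant inequalities can detect. Within such a family an inequality can serve at most two constraints.

The first lemma is proved by comparing tight solutions, in the manner of the facet proofs in [6] and [7].

**Lemma 7**

*Let $R$ consist of nodes $u_1,\dots,u_z,u_1',\dots,u_z'$, where $z\ge4$ is even, and of at least seven spare nodes. Let $q,t$ be two further nodes. Call $t$ and the $u_i'$ outer, and all other nodes inner. Let $\kappa$ be $-1$ on the teeth $u_iu_i'$, $+1$ on the other edges joining an inner to an outer node, and $0$ elsewhere.*

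*Consider the chains from $q$ to $t$ whose set of interior nodes is $R$. The faults of such a chain are the teeth it misses and its edges with $\kappa=1$. If an edge function $f$ has the same total on all chains with exactly one fault, then $f-c\kappa$ is additive on $R$ for some $c\in\mathbb R$.*

*Proof.* Subtracting an additive function from $f$ affects neither hypothesis nor conclusion. A *hook* is a chain $[u_i,u_i',u_j',u_j]$. Distribute the teeth into hooks, and line up the hooks and the spare nodes in any order between $q$ and $t$. We call the result a *standard chain*. Its only fault is its last edge.

a) Fix a spare node $v$. Let $a,b\in R-v$ be distinct inner nodes, and let $a^*,b^*$ be two spare nodes different from $v,a,b$. Since $z\ge4$, we can choose the hooks so that $a,b$ are not the ends of one hook. We can then line up everything except $v$ so that $ab$ and $a^*b^*$ are edges. Inserting $v$ into either edge gives a standard chain. So $f(av)+f(bv)-f(ab)$ has the same value for $ab$ as for $a^*b^*$.

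As there are at least seven spare nodes, any two pairs $ab$ admit a common pair $a^*b^*$. By Lemma 4(i) we may assume that $f=0$ between inner nodes of $R$.

b) Compare the standard chains in which two fixed spare nodes are the neighbours of $q$ and $t$. They show that $f$ has the same total on all perfect matchings of $\{u_1',\dots,u_z'\}$. By Lemma 4(ii) we may also assume that $f=0$ between outer nodes of $R$.

c) Let $a\in R$ be inner, $a\ne u_j$. Choose $l\ne j$ with $u_l\ne a$, and a spare node $v\ne a$. We form two chains that begin with $[q,v]$ and end with $[u_l,u_l',t]$. In both, the $z-2$ teeth with indices other than $j,l$ are distributed into hooks.

The first chain contains $[a,u_j',u_j]$, and its only fault is $au_j'$. In the second, $u_j$ is placed like a spare node and $u_j'$ is inserted into the middle edge of a hook. Its only fault is the missing tooth $u_ju_j'$. With $C:=f(qv)+f(u_l't)+\sum_if(u_iu_i')$, the two totals are
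$$C+f(au_j')\qquad\text{and}\qquad C-f(u_ju_j').$$
Hence $f(au_j')=-f(u_ju_j')$. Comparing chains of the second kind for two values of $j$, with the same $l$ and $v$, shows that $f(u_ju_j')$ does not depend on $j$. □

Until the end of the proof of Theorem 11, let $P\subset\tilde Q^n_{2M}$ be a polytope containing the incidence vectors of all tours. Fix a description of $P$ with $k$ additional variables and $r$ inequalities
$$G_i(x,y)=\ell_ix+g_iy+\text{const}\ge0.$$
For every tour $T$ fix a vector $y^T$ such that $(x^T,y^T)$ is feasible, and write $G_i(T):=G_i(x^T,y^T)$.

Fix two nodes $p,t$ and put $V_0:=V-\{p,t\}$. A *block* is a sequence $B=(a,b,c,d)$ of four distinct nodes of $V_0$. We also regard it as the chain $[a,b,c,d]$. An *$h$-packing* is a sequence $\beta=(B_1,\dots,B_h)$ of pairwise node-disjoint blocks. The set of $h$-packings is $\Omega_h$, and $\beta-J$ arises from $\beta$ by deleting the blocks with index in $J$.

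Let $\mathcal T(\beta)$ be the set of tours containing the edge $pt$ and all blocks of $\beta$. Define the subspace
$$D(\beta):=\Big\{\sum_{T\in\mathcal T(\beta)}\nu_Ty^T\ \Big|\ \nu_T\in\mathbb R,\ \sum_{T\in\mathcal T(\beta)}\nu_Tx^T=0\Big\}\subset\mathbb R^k.$$
Clearly $D(\beta)\subset D(\beta-J)$. All tours have $n$ edges, so $\sum\nu_Tx^T=0$ implies $\sum\nu_T=0$, and hence $\sum\nu_TG_i(T)=g_i\sum\nu_Ty^T$. This gives two facts:

(7) If $G_i$ vanishes on $\mathcal T(\beta)$, then $g_i$ is orthogonal to $D(\beta)$.

(8) If $g_i$ is orthogonal to $D(\beta)$, there is $f\in\mathbb R^E$ with $G_i(T)=f(T)$ for all $T\in\mathcal T(\beta)$.

We call $\beta$ *stable* if $D(\beta-J)=D(\beta)$ whenever $|J|\le6$.

Let $\beta$ be stable, and let $B=(a,b,c,d)$ be any block, not necessarily one of $\beta$. Put
$$w_B:=x^{\{ab,cd\}}-x^{\{ac,bd\}}.$$
Let $J_B$ be the set of indices of the at most four blocks of $\beta$ that share a node with $B$. Some tour $T\in\mathcal T(\beta-J_B)$ contains $[a,b,c,d]$. Exchanging $b$ and $c$ gives a tour $T'\in\mathcal T(\beta-J_B)$ with $x^T-x^{T'}=w_B$. We define
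$$\lambda_\beta(B):=y^T-y^{T'}+D(\beta)\ \in\ \mathbb R^k/D(\beta).$$
If $J\supset J_B$ and $|J|\le6$, then every pair of tours in $\mathcal T(\beta-J)$ with difference $w_B$ gives this same coset, because $D(\beta-J)=D(\beta)$. The pair $(D(\beta),\lambda_\beta)$ is the *label* of $\beta$.

**Lemma 8**

*Two stable $h$-packings $\beta,\beta'$ that differ only in the $j$-th block have the same label.*

*Proof.* We have $D(\beta)=D(\beta-\{j\})=D(\beta')$. Given a block $B$, let $J$ consist of $j$ and the indices of the other blocks sharing a node with $B$. Then $|J|\le5$ and $\beta-J=\beta'-J$. So $\lambda_\beta(B)$ and $\lambda_{\beta'}(B)$ can be computed from the same two tours. □

**Lemma 9**

*Let $h\ge2$ and $n-2-4h\ge7$. At most $2r\,(2h)!$ stable $h$-packings have any given label.*

*Proof.*

1) Let $\beta$ be a stable $h$-packing. Let $V-W$ consist of $t$ and the two middle nodes of each block of $\beta$. Let $Z$ consist of $pt$ and the first and last edge of each block. This defines a constraint (2) with $2h+1$ teeth. Every tour in $\mathcal T(\beta)$ has exactly one fault, namely its edge at $t$ other than $pt$. By (3) it is tight.

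Write $s=\sum\mu_iG_i$ as in Lemma 3, and let $\mu_i>0$. Then $G_i$ vanishes on all tight tours, and $g_i$ is orthogonal to $D(\beta)$ by (7). Therefore
$$\gamma_i(B):=\ell_iw_B+g_i\lambda_\beta(B)$$
is a well-defined function of the block $B$. It depends only on $i$ and the label of $\beta$.

2) We claim that there is a number $c_i$ such that
$$\gamma_i(B)=c_i\,\kappa w_B\quad\text{for all blocks }B.\tag{9}$$
Given $B$, put $J:=J_B\cup\{1,2\}$. By stability and (8) there is $f\in\mathbb R^E$ with $G_i(T)=f(T)$ on $\mathcal T(\beta-J)$. In particular,
$$\gamma_i(B)=fw_B\qquad\text{and}\qquad\gamma_i(B_1)=fw_{B_1}.$$

Fix a chain that begins with $[t,p]$ and then runs through the blocks of $\beta-J$. Let $q\in W$ be its last node, and let $R$ be the set of nodes it misses. Every chain from $q$ to $t$ with interior $R$ completes it to a tour of $\mathcal T(\beta-J)$, and the faults of this tour are those of the added chain. As $G_i$ vanishes on tight tours, Lemma 7 applies with $z=2|J|$. So $f-c\kappa$ is additive on $R$ for some $c$.

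Both $B$ and $B_1$ lie in $R$, and an additive function has scalar product zero with $w_B$ and $w_{B_1}$. Hence
$$\gamma_i(B)=c\,\kappa w_B\qquad\text{and}\qquad\gamma_i(B_1)=c\,\kappa w_{B_1}=-4c.$$
The second equation shows that $c$ does not depend on $B$. This proves (9).

3) Apply $s=\sum\mu_iG_i$ to the two tours defining $\lambda_\beta(B_1)$. By (3) we get $\sum\mu_i\gamma_i(B_1)=-4$, the sum being over the indices with $\mu_i>0$. So one of these indices has $c_i>0$. Assign it to $\beta$.

The label and the assigned index determine $\gamma_i$. By (9), the blocks $(a,b,c,d)$ minimizing $\gamma_i$ are exactly those for which $ab$ and $cd$ are teeth and $a,d$ lie on the same side of the cut $\omega(W)$. From them we read off the $2h$ teeth other than $pt$, together with the partition of their ends into two sides. There are two choices for the side contained in $W$. After this choice, $\beta$ is determined by an ordering of the $2h$ teeth. □

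It remains to find a label shared by many packings. We use the entropy $H$, the relative entropy $\mathrm{KL}$, and their basic properties [4]. The next lemma plays the part that Han's inequality plays for product spaces. Related inequalities for permutations are proved in [1].

**Lemma 10**

*Let $n\ge10^4$. Let $\xi=(\xi_1,\dots,\xi_m)$ be a random sequence of distinct nodes of $V_0$, with $\rho:=|V_0|-m\ge\sqrt n$, and let $Y$ be a random variable with finitely many values. Suppose that*
$$H(\xi_j\mid Y,(\xi_i)_{i\ne j})\ge\log(\rho+1)-\delta\quad\text{for all }j.$$
*Then $H(\xi\mid Y)\ge\log m!-m(4\delta+32/\sqrt n)$.*

*Proof.* Put $\varepsilon:=1/(\rho+1)\le n^{-1/2}$. Let $I$ be a proper subset of $\{1,\dots,m\}$ and put $\Xi:=(Y,(\xi_i)_{i\in I})$. By the chain rule it suffices to find, for each such $I$, an index $j\notin I$ with
$$H(\xi_j\mid\Xi)\ge\log(m-|I|)-4\delta-32\varepsilon.\tag{10}$$

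a) Let $A$ be the set of the $\rho$ nodes of $V_0$ not occurring in $\xi$. Conditionally on $\Xi$, let $p_j$ be the distribution of $\xi_j$, for $j\notin I$, and let $q$ be the distribution of a uniformly chosen node of $A$.

The set $A_j:=A\cup\{\xi_j\}$ is a function of $(\xi_i)_{i\ne j}$. Hence $H(\xi_j\mid\Xi,A_j)\ge\log(\rho+1)-\delta$. This says that the distribution of $\xi_j$ given $(\Xi,A_j)$ has expected relative entropy at most $\delta$ with respect to the uniform distribution on $A_j$. Averaging over $A_j$ and using the joint convexity of $\mathrm{KL}$, we obtain
$$\mathbb E\,\mathrm{KL}\big(p_j\,\|\,(1-\varepsilon)q+\varepsilon p_j\big)\le\delta.\tag{11}$$

b) For $0<\tau\le n/\varepsilon$ we have
$$\log(1+\varepsilon\tau)\le\tfrac34(\log\tau-1+1/\tau)+8\varepsilon.\tag{12}$$
For $\tau\le8$ this holds because the bracket on the right is nonnegative. For $8\le\tau\le n/\varepsilon$ it follows from $1+\varepsilon\tau\le(\tau/e)^{3/4}$. By concavity the latter inequality need only be checked at the endpoints, where $1+8\varepsilon<2<(8/e)^{3/4}$ and $1+n\le n^{9/8}e^{-3/4}$.

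Put $q^*(v):=(1-\varepsilon)q(v)+\varepsilon/|V_0|$. This distribution does not depend on $j$. On the support of $p_j$ put $\tau:=p_j/q^*$. There we have $\tau\le n/\varepsilon$ and $(1-\varepsilon)q+\varepsilon p_j\le q^*(1+\varepsilon\tau)$, and moreover $\sum p_j/\tau\le1$. By (12),
$$\mathrm{KL}\big(p_j\,\|\,(1-\varepsilon)q+\varepsilon p_j\big)\ \ge\ \sum p_j\big(\log\tau-\log(1+\varepsilon\tau)\big)\ \ge\ \tfrac14\mathrm{KL}(p_j\|q^*)-8\varepsilon.$$
With (11) this gives $\mathbb E\,\mathrm{KL}(p_j\|q^*)\le4\delta+32\varepsilon$.

c) Let $\bar p$ be the average of the $p_j$, $j\notin I$. Since the $\xi_j$ are distinct, $\bar p(v)\le1/(m-|I|)$ for all $v$. The average over $j\notin I$ of $H(p_j)+\mathrm{KL}(p_j\|q^*)$ equals
$$-\sum_v\bar p(v)\log q^*(v)\ \ge\ H(\bar p)\ \ge\ \log(m-|I|).$$
Taking expectations and using b), we see that (10) holds for some $j$. □

**Theorem 11**

*Let $n\ge4$ and $k\ge1$, and let $P\subset\tilde Q^n_{2M}$ be a polytope containing the incidence vectors of all tours. Every description of $P$ with $k$ additional variables has at least $N\,n^{-100\sqrt{kn}}$ inequalities.*

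*Proof.* Since $P$ is bounded and has more than one point, $r\ge1$. If $k>n/10^4$, then $100\sqrt{kn}>n/2+3\sqrt n$, and the assertion follows from Lemma 2. So let $k\le n/10^4$. In particular $n\ge10^4$.

1) Put $\alpha:=\sqrt{k/n}$ and $h_0:=\lfloor(n-2-\sqrt n)/4\rfloor$. For integers $0\le h\le h_0$ and $d\ge0$, let $\theta(h,d)$ be the proportion of packings $\beta\in\Omega_h$ with $\dim D(\beta)\ge d$. It is zero for $d>k$. Choose $(h,d)$ to maximize
$$\theta(h,d)\,n^{13d+\alpha h}.$$
Comparison with $\theta(h_0,0)=1$ gives $\theta(h,d)>0$ and $h\ge h_0-13\sqrt{kn}$. Consequently
$$h\ge6,\qquad\rho:=n-2-4h\ge\sqrt n,\qquad n-4h\le54\sqrt{kn}.\tag{13}$$
Maximality also gives
$$\theta(h-1,d)\le n^\alpha\,\theta(h,d),\qquad\theta(h-6,d+1)\le n^{-7}\,\theta(h,d).\tag{14}$$

2) Let $X$ be the set of stable $\beta\in\Omega_h$ with $\dim D(\beta)\ge d$. If $\dim D(\beta)\ge d$ and $\beta$ is not stable, then $\dim D(\beta-J)\ge d+1$ for some $J$ with $|J|=6$. There are at most $n^6$ such sets $J$. For each of them, $\beta-J$ is uniform on $\Omega_{h-6}$ when $\beta$ is uniform on $\Omega_h$. By (14),
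$$|X|\ge(1-1/n)\,\theta(h,d)\,|\Omega_h|.$$

3) Now let $\beta$ be uniform on $X$. Let $Y$ be its label and $\xi$ the sequence of its $4h$ nodes. By (14), the packing $\beta-\{j\}$ takes at most $n^\alpha\theta(h,d)|\Omega_{h-1}|$ values. Put $\delta:=\alpha\log n+2/n$. Since
$$|\Omega_h|/|\Omega_{h-1}|=(\rho+4)(\rho+3)(\rho+2)(\rho+1),$$
we obtain
$$H(B_j\mid\beta-\{j\})=H(\beta)-H(\beta-\{j\})\ge\log\big((\rho+4)(\rho+3)(\rho+2)(\rho+1)\big)-\delta.$$

Given $\beta-\{j\}$, any three specified entries of $B_j$ take at most $(\rho+4)(\rho+3)(\rho+2)$ joint values. So the remaining entry has entropy at least $\log(\rho+1)-\delta$ given all other entries of $\xi$. By Lemma 8, $Y$ is a function of $\beta-\{j\}$, so conditioning on $Y$ as well changes nothing. Thus Lemma 10 applies with $m=4h$.

4) Lemma 9 bounds $H(\xi\mid Y)$ from above, and Lemma 10 bounds it from below:
$$\log\big(2r\,(2h)!\big)\ \ge\ H(\xi\mid Y)\ \ge\ \log(4h)!-4\sqrt{kn}\,\log n-8-32\sqrt n.$$
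By (13), $(4h)!/(2h)!\ge\Phi\,n^{-54\sqrt{kn}}$. With Lemma 2 we conclude that
$$r\ \ge\ \tfrac14\,N\,n^{-58\sqrt{kn}}\,e^{-8-34\sqrt n}\ \ge\ N\,n^{-100\sqrt{kn}}.\qquad\square$$

Let $r(n,k)$ be the least number of inequalities in a description of $\tilde Q^n_{2M}$ with at most $k$ additional variables. Let $r_{\rm loc}(n,k)$ be the same minimum over local descriptions. Our results combine to the following extension of Theorem 1.

**Theorem 12**

*(i) For all $n\ge4$ and $k\ge0$,*
$$N\,n^{-100\sqrt{kn}}\le r(n,k)\le N.$$
*In particular $r(n,k)=N^{1-o(1)}$ if $k=o(n)$.*

*(ii) Uniformly for $0\le k\le n^3$,*
$$\log r_{\rm loc}(n,k)=\frac n2\,\log\frac{n^3}{n^2+k}+O(n).$$

*Proof.* Part (i) follows from Theorems 1 and 11 and Lemma 2.

In (ii) we may assume $n\ge10$. The lower bound is Proposition 6 with the largest odd $z\le n/2$. For $k<n^2/2$ the upper bound follows from Theorem 1 and Lemma 2. For $k\ge n^2/2$ it is Proposition 5 with $m=\lceil n^3/(2k)\rceil$. □

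Thus, for fixed $0<\sigma<1$, a description with $N^{1-\sigma}$ inequalities needs $\Omega(n)$ additional variables. If they are to be local, the number required is $n^{2+\sigma+o(1)}$. With $n^3/2$ additional variables, $3^n+n^3$ inequalities suffice, and by [8] this is best possible up to the constant in the exponent.

The lower bound in (i) gives nothing once $k$ exceeds a small multiple of $n$, because the proof pays for each dimension of $D(\beta)$ by deleting blocks. We do not know whether the formula in (ii) holds without locality.

Only tours were used in the proof of Theorem 11. The theorem therefore applies to every polytope between the travelling salesman polytope and $\tilde Q^n_{2M}$. One of these is the 2-factor polytope. It is a face of $\tilde Q^n_{2M}$ and so has at most $N$ facets. Hence its shortest descriptions with $o(n)$ additional variables also have $N^{1-o(1)}$ inequalities.
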